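# Empirical Risk Minimization without Smoothness: Nearly Tight O(1/n²)-type Risk Bounds for a Strongly Convex Expected Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang and Jin (2017) proved an $O(1/n^2)$-type risk bound for empirical risk minimization (ERM) in $\mathbb R^d$. It requires smooth convex losses, a strongly convex expected loss, and $n=\widetilde\Omega(\kappa d)$ samples, where $\kappa$ is the condition number. We prove a bound of this type with no smoothness and no threshold on $n$. If the losses are convex and $G$-Lipschitz and their expectation is $\lambda$-strongly convex, then with high probability every empirical minimizer has excess risk
$$O\Big(\frac{\sigma^2}{\lambda n}\Big)+\widetilde O\Big(\frac{G^2d^{3/2}}{\lambda n^2}\Big),$$
where $\sigma^2$ is the variance of the subgradient at the optimum. For $n\ge d$ this is optimal, up to logarithms, for the worst empirical minimizer. For smooth convex losses with bounded gradients at the optimum, we recover the earlier bound. We also show that it holds from $n=\widetilde\Omega(\kappa d^{3/4})$ on, with one additional term of order $\kappa^2d^3/n^4$. The proof uses differential privacy as a device for analyzing the exact, non-private minimizer.

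## 1. Introduction

Stochastic convex optimization (SCO) asks for a solution $w_*$ of
$$\min_{w\in\mathcal W}\ F(w)=\mathbb E_{f\sim P}[f(w)],\qquad \mathcal W\subseteq\mathbb R^d,$$
given independent samples $f_1,\dots,f_n$ from $P$. ERM returns any minimizer $\widehat w$ of $\widehat F=\frac1n\sum_i f_i$ over $\mathcal W$. Its excess risk is $F(\widehat w)-F_*$, where $F_*=F(w_*)$.

Our starting point is Theorem 3 of Zhang et al. (2017). There the domain is bounded, the losses are nonnegative, convex and $L$-smooth with $\|\nabla f(w_*)\|\le M$, and $F$ is Lipschitz and $\lambda$-strongly convex. With $\kappa=L/\lambda$, the theorem gives
$$F(\widehat w)-F_*=O\Big(\frac{\kappa F_*}{n}+\frac{M^2}{\lambda n^2}\Big)\quad\text{when } n=\widetilde\Omega(\kappa d).\tag{1}$$
In informal statements the confidence level is fixed, and tildes hide logarithmic factors.

Bound (1) says nothing when $L=\infty$. This excludes the absolute, quantile and hinge losses, whose expectations can be strongly convex although $\widehat F$ is piecewise linear. We obtain the following results, always for convex losses and a $\lambda$-strongly convex $F$.

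- For $G$-Lipschitz losses and every $n\ge2$, the excess risk is $O(\sigma^2/[\lambda n])+\widetilde O(G^2d^{3/2}/[\lambda n^2])$ (Theorem 1 and Corollary 2). So ERM attains the dimension-free rate $G^2/(\lambda n)$ once $n=\widetilde\Omega(d^{3/2})$. The best threshold we can derive from earlier work is $\widetilde\Omega(d^2)$.
- The bound extends to losses with both a smooth and a Lipschitz part (Theorem 3). This contains (1). It also lowers the threshold to $\widetilde\Omega(\kappa d^{3/4})$, at the price of an $n^{-4}$ term (Corollary 4).
- For Lipschitz losses and $n\ge d$, both terms are necessary for the worst empirical minimizer (Theorem 5). In particular, the exponent $3/2$ is exact.

**Table 1.** Excess risk of ERM for convex losses and $\lambda$-strongly convex $F$.

| Source | Losses | Condition | Bound, up to logarithms |
|---|---|---|---|
| Zhang et al. (2017) | smooth, nonnegative | $n\gtrsim\kappa d$ | $\frac{\kappa F_*}{n}+\frac{M^2}{\lambda n^2}$ |
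| Liu et al. (2018) | Lipschitz | $n\gtrsim d$ | $\frac{G^2d}{\lambda n}$ |
| Carmon et al. (2024), after localization | Lipschitz | none | $\frac{G^2}{\lambda n}+\frac{G^2d^2}{\lambda n^2}$ |
| Corollary 2 | Lipschitz | none | $\frac{\sigma^2}{\lambda n}+\frac{G^2d^{3/2}}{\lambda n^2}$ |
| Theorem 5 (lower bound) | Lipschitz | $n\ge d$ | $\frac{\sigma^2}{\lambda n}+\frac{G^2d^{3/2}}{\lambda n^2}$ |
| Corollary 4 | smooth | $n\gtrsim\kappa d^{3/4}$ | $\frac{\sigma^2}{\lambda n}+\frac{M^2}{\lambda n^2}+\frac{\kappa^2M^2d^3}{\lambda n^4}$ |

## 2. Related Work

### 2.1. ERM for Stochastic Optimization

For general convex Lipschitz losses, ERM needs a number of samples that grows with $d$ (Shalev-Shwartz et al., 2009; Feldman, 2016; Burla and Livni, 2026). Carmon et al. (2024) proved that $\widetilde O(d/\epsilon+1/\epsilon^2)$ samples suffice. Their proof exploits the nonnegativity of Bregman divergences, and we adopt this idea. Applying their theorem on a small ball around $w_*$ gives the third row of Table 1.

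Liu et al. (2018) replace strong convexity by error bound conditions. Under quadratic growth they obtain $\widetilde O(d/n)$ for Lipschitz losses, while their $n^{-2}$ rates require smoothness.

Stability gives dimension-free bounds when the empirical objective is itself curved. For strongly convex Lipschitz losses, Klochkov and Zhivotovskiy (2021) proved an $O(\log n/n)$ bound with high probability, and Nguyen-Cung and Nguyen (2026) removed the logarithm. The latter paper and Zhu et al. (2025) obtain $n^{-2}$ rates for smooth losses under Polyak–Łojasiewicz conditions. We assume no curvature of $\widehat F$, and Theorem 5 shows that the dimension must then appear.

### 2.2. Differential Privacy and Generalization

Differentially private outputs generalize (Dwork et al., 2015; Bassily et al., 2016). Our Lemma 1 is a multiplicative form of this principle, proved from the posterior viewpoint of Jung et al. (2020). Our auxiliary random points come from the regularized exponential mechanism (Minami et al., 2016; Gopi et al., 2022), iterated as in the proximal point method (Rockafellar, 1976). We use them to locate the exact empirical minimizers, which need not be private or stable.

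## 3. Faster Rates of ERM

### 3.1. Assumptions

Norms are Euclidean. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

**Assumption 1.** The domain $\mathcal W\subseteq\mathbb R^d$ is closed and convex, and each $f$ is convex on $\mathcal W$.

**Assumption 2.** $F$ is finite and $\lambda$-strongly convex on $\mathcal W$, with minimizer $w_*$.

**Assumption 3.** There is a measurable choice of subgradients $s_f$ at $w_*$, meaning that
$$h_f(w):=f(w)-f(w_*)-\langle s_f,w-w_*\rangle\ge0\quad\text{on }\mathcal W.$$
Their mean $\bar s$ satisfies $\langle\bar s,w-w_*\rangle\ge0$ on $\mathcal W$. Moreover, $\|s_f-\bar s\|\le M$ and $\mathbb E\|s_f-\bar s\|^2\le\sigma^2$.

**Assumption 4.** There are $G,L\ge0$ such that, for every $r>0$, each $h_f$ is $(G+Lr)$-Lipschitz on $\mathcal W_r=\{w\in\mathcal W:\|w-w_*\|\le r\}$. We write $\kappa=L/\lambda$.

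**Remark 1.** Assumptions 3 and 4 cover two standard cases.

- Suppose each $f$ is convex and $G_0$-Lipschitz. Subgradients as in Assumption 3, of norm at most $G_0$, exist because expectation and subdifferentiation commute (Bertsekas, 1973; see also Carmon et al., 2024). We may take $L=0$, $G=M=2G_0$ and $\sigma\le G_0$.
- Suppose each $f$ is convex and $L$-smooth, with bounded gradient at $w_*$. We take $s_f=\nabla f(w_*)$ and $G=0$. The self-bounding inequality $\|\nabla f(w_*)\|^2\le4Lf(w_*)$, which Zhang et al. (2017) use for nonnegative losses, allows $\sigma^2\le4LF_*$.

### 3.2. Risk Bounds for SCO

For $n\ge2$ and $0<\delta<1/2$, define
$$\mathcal E_0=\frac{\sigma^2\log(2/\delta)}{\lambda n}+\frac{M^2\log^2(2/\delta)}{\lambda n^2},\qquad
\Delta_1=\frac{d^{3/2}\log^3(n/\delta)}{n^2},\qquad
\Delta_2=\frac{(d\log n+\log(1/\delta))^2}{n^2}.$$

**Theorem 1.** *Under Assumptions 1–4 with $L=0$, with probability at least $1-\delta$, every empirical minimizer satisfies*
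$$F(\widehat w)-F_*\le C\Big(\mathcal E_0+\frac{\min\{G(G+M)\Delta_1,\ G^2\Delta_2\}}{\lambda}\Big).$$

The bound with $\Delta_1$ is the main result. The bound with $\Delta_2$ is essentially a localized form of the argument of Carmon et al. (2024). Remark 1 gives the following consequence.

**Corollary 2.** *If the losses are convex and $G_0$-Lipschitz and $F$ is $\lambda$-strongly convex, then with probability at least $1-\delta$, every empirical minimizer satisfies*
$$F(\widehat w)-F_*\le C\Big(\frac{\sigma^2\log(2/\delta)}{\lambda n}+\frac{G_0^2\,d^{3/2}\log^3(n/\delta)}{\lambda n^2}\Big).$$

**Remark 2.** The first term contains neither $d$ nor $\log n$. When $\sigma^2=O(1/n)$, the whole bound is of order $n^{-2}$ up to logarithms, although neither $f$ nor $F$ need be differentiable.

We next allow a smooth component.

**Theorem 3.** *Under Assumptions 1–4, each of the following statements holds with probability at least $1-\delta$.*

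*(a) If $\kappa^2\Delta_1\le c$, empirical minimizers exist and all of them satisfy*
$$F(\widehat w)-F_*\le C\Big(\mathcal E_0+\frac{G(G+M)\Delta_1+\kappa^2M^2\Delta_1^2}{\lambda}\Big).$$

*(b) If $\kappa^2\Delta_2\le c$, empirical minimizers exist and all of them satisfy*
$$F(\widehat w)-F_*\le C\Big(\mathcal E_0+\frac{G^2\Delta_2}{\lambda}\Big).$$

Setting $G=0$ gives the smooth case.

**Corollary 4.** *Suppose Assumptions 1–3 hold, the losses are $L$-smooth, and $s_f=\nabla f(w_*)$. If $n\ge C\kappa d^{3/4}\log^{3/2}(n/\delta)$, then with probability at least $1-\delta$, every empirical minimizer satisfies*
$$F(\widehat w)-F_*\le C\Big(\mathcal E_0+\frac{\kappa^2M^2d^3\log^6(n/\delta)}{\lambda n^4}\Big).$$
*If instead $n\ge C\kappa(d\log n+\log(1/\delta))$, the same holds with the bound $C\mathcal E_0$.*

**Remark 3.** With $\sigma^2\le4LF_*$, the last statement is (1), without a bounded domain or a Lipschitz $F$. The first statement applies below the threshold of (1). For example, if $\sigma\asymp M$, it gives $O(\sigma^2/[\lambda n])$ once $n=\widetilde\Omega(\kappa d^{3/4}+\kappa^{2/3}d)$, in place of $\widetilde\Omega(\kappa d)$.

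### 3.3. Lower Bounds

**Theorem 5.** *Let $n\ge d\ge C$, let $\lambda,G>0$, and let $0\le\sigma\le\min\{M,G\sqrt n\}$. Suppose that $M\le G$ or $\sigma^2\ge M^2d/n$. Then there is a problem satisfying Assumptions 1–4 with $L=0$ for which, with probability at least $1/12$, some empirical minimizer satisfies*
$$F(\widehat w)-F_*\ge c\Big(\frac{\sigma^2}{\lambda n}+\frac{M^2}{\lambda n^2}+\frac{\min\{G(G+M)d^{3/2},\ G^2d^2\}}{\lambda n^2\sqrt{\log d}}\Big).$$
*If $M\le G$, the losses are $2G$-Lipschitz and the factor $\sqrt{\log d}$ can be dropped.*

**Remark 4.** In this range, Theorem 1 is sharp at constant confidence up to logarithms, including its transition from $d^{3/2}$ to $d^2$ as $M/G$ grows. For Lipschitz losses and $d\le n\ll d^{3/2}$, ERM can miss the rate $G^2/(\lambda n)$ by a factor of order $d^{3/2}/n$.

## 4. Analysis

This section proves Theorem 1 from four lemmas. The lemmas and the other theorems are proved in the appendices.

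### 4.1. The Key Idea

Take $G=\lambda=1$ and $M\le1$, and ignore logarithms. On a set of Gaussian width $\omega$, the mean of $h_f$ is at most a constant times its empirical mean plus $\omega\sqrt d/n$. We therefore want to place all empirical minimizers in a set of width $d/n$. This is the width of a ball of radius $\rho\approx\sqrt d/n$. Since $\widehat w$ can fluctuate on the larger scale $\sigma/\sqrt n$, the set must move with the sample.

The scale $\rho$ is also the accuracy at which a minimizer can be computed privately. We build the set from a private approximate minimizer and one half of the sample. Privacy keeps the other half almost independent of the set, so it can be used for the uniform bound. To bound the width, we control one linear functional at a time. Each private step bounds the functional up to half of a new functional, and logarithmically many steps make the remainder negligible.

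### 4.2. Proof of Theorem 1

**Normalization.** Let $H=\mathbb E h_f$. It is strongly convex, nonnegative and zero at $w_*$, so
$$\tfrac\lambda2\|w-w_*\|^2\le H(w)\le G\|w-w_*\|.$$
There is nothing to prove if $\mathcal W=\{w_*\}$. Otherwise, translate and rescale so that $w_*=0$ and $G=\lambda=1$. Then $\|w\|\le2$ on $\mathcal W$. By passing to the span of $\mathcal W$, we may assume that it has nonempty interior.

Extend $h_f$ to $\mathbb R^d$ by $x\mapsto\inf_{w\in\mathcal W}\{h_f(w)+\|x-w\|\}$. The extension is convex, nonnegative and 1-Lipschitz. Let $\nabla h_f$ be its minimum-norm subgradient, and put
$$D_f(w,z)=h_f(w)-h_f(z)-\langle\nabla h_f(z),w-z\rangle.$$
This function is convex and 2-Lipschitz in $w$, and $D_f(w,0)=h_f(w)$. For $w,z\in\mathcal W$,
$$0\le D_f(w,z)\le2\|w-z\|,\qquad \mathbb E D_f(w,z)\ge\tfrac12\|w-z\|^2.\tag{2}$$

Split $[n]$ into sets $A$ and $B$, each of size at least $n/3$. For $I\in\{A,B,[n]\}$, let $\widehat H_I$ and $\widehat D_I$ be the averages of $h_{f_i}$ and $D_{f_i}$ over $i\in I$. We omit the subscript when $I=[n]$. Set
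$$\tau=\frac{\delta}{100n^2},\quad \ell=\log\frac1\tau,\quad T=\Big\lceil\log_2\frac1\tau\Big\rceil,\quad \beta=\frac{c_0n^2}{\ell^3},\quad \rho^2=\frac{2d}\beta+\frac{450\ell^2}{n^2},\quad \Gamma=1+M,$$
where $c_0$ is a small absolute constant. Note that $n^{-2}\le\rho^2\le Cd\ell^3/n^2$.

**Transcripts.** An *$I$-transcript* of length zero consists of the functions $f_i$, $i\notin I$, and possibly a random vector independent of the sample. A transcript is lengthened by one by appending a point drawn from the density on $\mathcal W$ proportional to
$$\exp\Big(-\frac{\beta}{\theta^2}\Big[U(x)+\frac1{32}\|x-z\|^2\Big]\Big).\tag{3}$$
Here $\theta\ge1$ is deterministic and $z$ is determined by the transcript so far. The convex Lipschitz function $U$ is determined by the transcript so far and by $(f_i)_{i\in I}$. We require that, with the transcript fixed, replacing one $f_i$ with $i\in I$ changes $U$ by a $(12\theta/n)$-Lipschitz function.

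The first lemma says that functions selected through a short transcript generalize.

**Lemma 1.** *Suppose an $I$-transcript of length at most $2T$ determines finitely many functions $f\mapsto q_k(f)\in[0,1]$ and weights $\pi_k>0$ with $\sum_k\pi_k\le1$. With probability at least $1-2\tau$, for all $k$,*
$$\mathbb E_{f\sim P}\,q_k(f)\le\frac4{|I|}\sum_{i\in I}q_k(f_i)+\frac{12\log(1/\pi_k)+15\ell}{n}.$$

The second controls one linear functional over the entire domain. Define
$$Z_I(z,y)=\Big(\sup_{w\in\mathcal W}\big\{\langle y,w-z\rangle-2\widehat D_I(w,z)\big\}-4\|y\|^2-\rho^2\Big)_+.$$

**Lemma 2.** *If $z\in\mathcal W$ and $y\in\mathbb R^d$ are determined by an $I$-transcript of length at most $T$, then $\mathbb E Z_I(z,y)\le5\tau$.*

Now let $z_0=0$. For $t=1,\dots,T$, draw $z_t$ from (3) with $U=\widehat F$, $z=z_{t-1}$ and $\theta=\Gamma$. The difference of two losses is $2\Gamma$-Lipschitz. Hence these points, together with the functions outside $I$, form an $I$-transcript for each of the three choices of $I$. Define
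$$K=\{w\in\mathcal W:\widehat D_A(w,z_T)\le18\Gamma^2\rho^2\}.$$
The Gaussian width of a set $K'$ is $\omega(K')=\mathbb E_\gamma\sup_{w\in K'}\langle\gamma,w\rangle$, where $\gamma\sim N(0,I_d)$.

**Lemma 3.** *(a) With probability at least $1-5\tau n^2$ over the sample, every empirical minimizer satisfies $\Pr(\widehat w\in K\mid f_1,\dots,f_n)\ge1/2$.*

*(b) With probability at least $1-5\tau n^2$ over the sample and the draws, $\omega(K)\le42\,\Gamma\rho\sqrt d$.*

**Lemma 4.** *Suppose a $B$-transcript of length at most $T$ determines a nonempty compact set $K'\subseteq\mathcal W$. With probability at least $1-2\tau$, for all $w\in K'$,*
$$H(w)\le64\widehat H_B(w)+\frac{C\ell^2}{n^2}+C\min\Big\{\frac{\omega(K')\sqrt{d\log n}}{n},\ \frac{d^2\log^2n}{n^2}\Big\}.$$

**Step 1: the empirical divergence.** Let $g_I=\frac1n\sum_{i\in I}(\bar s-s_{f_i})$. The inequality $\widehat F(\widehat w)\le\widehat F(0)$ reads
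$$\widehat H(\widehat w)+\langle\bar s,\widehat w\rangle\le\langle g_A+g_B,\widehat w\rangle.\tag{4}$$
Both terms on the left are nonnegative.

The vector $g_A$ is determined by a $B$-transcript of length zero, and $g_B$ by an $A$-transcript of length zero. By Lemma 2 and Markov's inequality, with probability at least $1-10\tau n^2$ both $Z_B(0,12g_A)$ and $Z_A(0,12g_B)$ are at most $\rho^2$. Since $\widehat H_A+\widehat H_B\le3\widehat H$, we then have, for all $w\in\mathcal W$,
$$\langle g_A+g_B,w\rangle\le\tfrac12\widehat H(w)+48(\|g_A\|^2+\|g_B\|^2)+\tfrac13\rho^2.$$
Together with (4), this gives
$$\widehat H(\widehat w)+\langle\bar s,\widehat w\rangle\le96(\|g_A\|^2+\|g_B\|^2)+\rho^2.\tag{5}$$

We bound $g_A$ and $g_B$ by Lemma 2 of Smale and Zhou (2007). It concerns the average of $m$ i.i.d. centered vectors with norm at most $M$ and second moment at most $\sigma^2$. With probability at least $1-\delta'$, this average has norm at most $2M\log(2/\delta')/m+\sqrt{2\sigma^2\log(2/\delta')/m}$. Thus, with probability at least $1-\delta/2$,
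$$\|g_A\|^2+\|g_B\|^2\le C\mathcal E_0.\tag{6}$$

**Step 2: the population divergence.** The set $K$ is determined by a $B$-transcript of length $T$. Let $\mathcal G$ be the event that the conclusions of Lemma 3(b) and of Lemma 4 with $K'=K$ both hold. Then $\Pr(\mathcal G^c)\le7\tau n^2$. By Markov's inequality, $\Pr(\mathcal G\mid f_1,\dots,f_n)\ge2/3$ outside a set of samples of probability at most $21\tau n^2$.

Fix a sample for which this and Lemma 3(a) hold, and take any empirical minimizer $\widehat w$. Since $1/2+2/3>1$, some outcome of the draws satisfies both $\mathcal G$ and $\widehat w\in K$. Therefore
$$H(\widehat w)\le192\widehat H(\widehat w)+\frac{C\ell^2}{n^2}+\frac{C\Gamma\rho\,d\sqrt{\log n}}n.\tag{7}$$
This inequality no longer involves the draws.

**Step 3: conclusion.** The excess risk is $\epsilon=H(\widehat w)+\langle\bar s,\widehat w\rangle$. By (5)–(7),
$$\epsilon\le C(\mathcal E_0+\Gamma\Delta_1).$$

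For the other bound, apply Lemma 4 with $K'=\mathcal W$. Using (4) and $\|\widehat w\|^2\le2\epsilon$, we get
$$\epsilon\le192\|g_A+g_B\|\sqrt{2\epsilon}+C\Delta_2.$$
By (6), this implies $\epsilon\le C(\mathcal E_0+\Delta_2)$.

The total failure probability is at most $38\tau n^2+\delta/2\le\delta$. Undoing the normalization turns $\Gamma\Delta_1$ into $G(G+M)\Delta_1/\lambda$ and $\Delta_2$ into $G^2\Delta_2/\lambda$. ∎

## 5. Conclusions and Future Work

For convex Lipschitz losses, strong convexity of the expected loss is enough for an $O(1/n^2)$-type bound on ERM. For $n\ge d$, the coefficient of $n^{-2}$ grows as $d^{3/2}$ in the worst case, up to logarithms. Three questions are not settled here.

1. We do not know which logarithmic factors in Theorem 1 are necessary.
2. Theorem 5 concerns the worst empirical minimizer. A particular rule for breaking ties might do better.
3. The lower bounds concern $L=0$. We do not claim that the threshold or the $n^{-4}$ term in Corollary 4 is optimal.

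## Appendix A. Proof of Lemma 1

**Privacy.** Fix the preceding transcript. Let $\mu$ and $\mu'$ be the laws (3) for two samples that differ at one index of $I$. Then $d\mu'\propto e^{-\phi}d\mu$, where $\phi$ is $12\beta/(\theta n)$-Lipschitz. Normalize $\phi$ so that $\mathbb E_\mu\phi=0$.

Under an $a$-strongly log-concave measure, a centered $b$-Lipschitz function $\phi$ satisfies $\mathbb E e^{t\phi}\le e^{t^2b^2/(2a)}$ for all real $t$ (Bobkov and Ledoux, 2000). Here $a=\beta/(16\theta^2)$, so
$$\mathbb E_\mu e^{t\phi}\le e^{t^2v/2},\qquad v=2304\beta/n^2=2304c_0/\ell^3.$$

Put $\varepsilon=(\log2)/(2T)$ and $\eta=\tau/(2Tn)$. For small $c_0$ we have $v\le\varepsilon^2/(8\log(1/\eta))\le\varepsilon$. Since $\log(d\mu/d\mu')=\phi+\log\mathbb E_\mu e^{-\phi}\le\phi+v/2$,
$$\mu\big(\log(d\mu/d\mu')>\varepsilon\big)\le\mu(\phi>\varepsilon/2)\le e^{-\varepsilon^2/(8v)}\le\eta.$$
Each draw is therefore $(\varepsilon,\eta)$-differentially private. Under adaptive composition these parameters add (Dwork and Roth, 2014, Theorem 3.16 and Appendix B). So the transcripts $Y$ and $Y'$ generated from the two samples satisfy
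$$\mathbb E\psi(Y')\le2\,\mathbb E\psi(Y)+\tau/n\qquad\text{for every }\psi\text{ with values in }[0,1].\tag{8}$$

**Generalization.** Enumerate $I$ as $1,\dots,m$. Let $P_i$ be the conditional law of $f_i$ given $(Y,f_{<i})$, and define
$$e_i=\sup_{0\le q\le1}(Pq-2P_iq)\ge0.$$
The supremum is attained by the indicator $q(Y,f_{<i};\cdot)$ of the positive set of $P-2P_i$.

Let $f'$ be an independent copy of $f_i$, and let $Y'$ be generated with $f'$ in place of $f_i$. Exchanging $f_i$ and $f'$ and then applying (8) gives
$$\mathbb E[Pq]=\mathbb E\,q(Y,f_{<i};f')=\mathbb E\,q(Y',f_{<i};f_i)\le2\,\mathbb E\,q(Y,f_{<i};f_i)+\frac\tau n=2\,\mathbb E[P_iq]+\frac\tau n.$$
Thus $\mathbb Ee_i\le\tau/n$, and $\sum_ie_i\le1$ with probability at least $1-\tau$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
$$\sum_k\pi_k\exp\Big(\sum_{j\le i}\big[\tfrac12P_jq_k-q_k(f_j)\big]\Big)$$
is a supermartingale for the filtration generated by $(Y,f_{\le i})$. Its initial value is at most 1, so its final value is at most $1/\tau$ with probability at least $1-\tau$. On both events, for every $k$,
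$$mPq_k\le2\sum_iP_iq_k+1\le4\sum_iq_k(f_i)+4\log(1/\pi_k)+5\ell.$$
Divide by $m\ge n/3$. ∎

## Appendix B. Proof of Lemma 2

We first show that a draw $x$ from (3) satisfies, for every $w\in\mathcal W$,
$$\mathbb E_x\big\langle\nabla U(x)+\tfrac1{16}(x-z),\,x-w\big\rangle\le\theta^2d/\beta.\tag{9}$$
Write (3) as $e^{-V}$. For $0\le t<1$, the map $x\mapsto x+t(w-x)$ sends $\mathcal W$ into itself, so
$$(1-t)^d\int_{\mathcal W}e^{-V(x+t(w-x))}dx\le\int_{\mathcal W}e^{-V(x)}dx,$$
with equality at $t=0$. As $V$ is Lipschitz, we may differentiate under the integral at $t=0^+$. This gives $\mathbb E\langle\nabla V(x),x-w\rangle\le d$, which is (9).

Write $D=\widehat D_I(\cdot,z)$ and $y_0=y$. For $t=1,\dots,T$, draw $x_t$ from (3) with $U=D-\langle y_{t-1},\cdot\rangle$, center $z$ and $\theta=1$. Then set
$$y_t=(x_t-z)/8.$$
Replacing one sample changes $U$ by a function with Lipschitz constant at most $4/|I|\le12/n$. The extended transcript is therefore an $I$-transcript of length at most $2T$.

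Apply Lemma 1 to the single function $q(f)=D_f(x_t,z)/(2\|x_t-z\|)$. By (2), with probability at least $1-2\tau$,
$$\tfrac12\|x_t-z\|^2\le4D(x_t)+\frac{30\ell}n\|x_t-z\|\le4D(x_t)+\tfrac14\|x_t-z\|^2+\frac{900\ell^2}{n^2}.$$
Hence the variable
$$\xi_t=\Big(\tfrac1{16}\|x_t-z\|^2-D(x_t)-225\ell^2/n^2\Big)_+\in[0,1]$$
has expectation at most $2\tau$.

Fix $w\in\mathcal W$, and let $\mathbb E_t$ average over the $t$-th draw only. By (9) and the convexity of $D$,
$$\langle y_{t-1},w-z\rangle\le D(w)+\frac d\beta+\mathbb E_t\Big[\langle y_{t-1},x_t-z\rangle-D(x_t)+\tfrac12\langle y_t,w-z\rangle-4\|y_t\|^2\Big].$$
By Young's inequality and the definition of $\xi_t$,
$$\langle y_{t-1},x_t-z\rangle-D(x_t)\le4\|y_{t-1}\|^2+225\ell^2/n^2+\xi_t.$$
So $a_t=\langle y_t,w-z\rangle-4\|y_t\|^2$ satisfies
$$a_{t-1}\le D(w)+\tfrac12\rho^2+\mathbb E_t\big[\xi_t+\tfrac12a_t\big].$$

Also $a_T\le\|w-z\|^2/16\le1$. Let $\mathbb E'$ average over all $T$ new draws. Iterating gives
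$$a_0\le2D(w)+\rho^2+\sum_{t=1}^T2^{1-t}\,\mathbb E'\xi_t+2^{-T}.$$
The last two terms do not depend on $w$, so their sum bounds $Z_I(z,y)$. Its expectation is at most $4\tau+\tau$. ∎

## Appendix C. Proof of Lemma 3

**(a)** Let $\widehat w$ be any empirical minimizer. Almost surely every $f_i$ is differentiable at $z_t$ for $t\ge1$, and then
$$\widehat D(\widehat w,z_t)=\widehat F(\widehat w)-\widehat F(z_t)+\langle\nabla\widehat F(z_t),z_t-\widehat w\rangle\le\langle\nabla\widehat F(z_t),z_t-\widehat w\rangle.$$
Put $y_t=(z_t-z_{t-1})/4$ and $Z_t=Z_{[n]}(z_{t-1},y_t)$. Lemma 2 gives $\mathbb EZ_t\le5\tau$. Let $\mathbb E_t$ average over $z_t$ only. By (9),
$$\begin{aligned}
\mathbb E_t\widehat D(\widehat w,z_t)
&\le\frac{\Gamma^2d}\beta+\frac1{16}\mathbb E_t\langle z_t-z_{t-1},\widehat w-z_t\rangle\\
&=\frac{\Gamma^2d}\beta+\frac14\mathbb E_t\big[\langle y_t,\widehat w-z_{t-1}\rangle-4\|y_t\|^2\big]\\
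&\le\tfrac12\widehat D(\widehat w,z_{t-1})+\Gamma^2\rho^2+\tfrac14\mathbb E_tZ_t.
\end{aligned}$$

Let $\mathbb E'$ be the expectation given the sample. Since $\widehat D(\widehat w,0)\le2$, iteration yields
$$\mathbb E'\widehat D(\widehat w,z_T)\le2\Gamma^2\rho^2+Q,\qquad Q=2\tau+\frac14\sum_{t=1}^T2^{t-T}\,\mathbb E'Z_t.$$
The variable $Q$ does not depend on $\widehat w$, and $\mathbb EQ\le5\tau$. So $Q\le\rho^2$ with probability at least $1-5\tau n^2$. For such samples, $\widehat D_A\le3\widehat D$ gives $\mathbb E'\widehat D_A(\widehat w,z_T)\le9\Gamma^2\rho^2$. Markov's inequality proves (a).

**(b)** Include an independent $\gamma\sim N(0,I_d)$ in the $A$-transcript, and let $y=\Gamma\rho\gamma/\sqrt d$. By the definitions of $K$ and $Z_A$,
$$\sup_{w\in K}\langle y,w-z_T\rangle\le36\Gamma^2\rho^2+4\|y\|^2+\rho^2+Z_A(z_T,y).$$
Averaging over $\gamma$ gives
$$\frac{\Gamma\rho}{\sqrt d}\,\omega(K)\le41\Gamma^2\rho^2+\mathbb E_\gamma Z_A(z_T,y).$$
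By Lemma 2 and Markov's inequality, the last term is at most $\rho^2$ with probability at least $1-5\tau n^2$. ∎

## Appendix D. Proof of Lemma 4

Let $r_j=2^{1-j}$ for $j=0,\dots,J$, where $J$ is the first index with $r_J\le n^{-2}$. Let $N_j$ be a maximal $(r_j/4)$-separated subset of $K'$. The volume bound and Sudakov's inequality (Vershynin, 2018, Sections 4.2 and 7.4) give
$$\log|N_j|\le C\min\{d\log n,\ \omega(K')^2/r_j^2\}.\tag{10}$$

Apply Lemma 1 to the functions $q_{j,v}(f)=\mathbf 1\{h_f(v)\ge3r_j/4\}$ for $v\in N_j$, with weights $1/((J+1)|N_j|)$. If $v\in N_j$ is nearest to $w\in K'$, then
$$\mathbf 1\{h_f(w)\ge r_j\}\le q_{j,v}(f)\le\mathbf 1\{h_f(w)\ge r_j/2\}.$$
Thus, with probability at least $1-2\tau$, for all $j$ and all $w\in K'$,
$$P(h_f(w)\ge r_j)\le\frac4{|B|}\sum_{i\in B}\mathbf 1\{h_{f_i}(w)\ge r_j/2\}+\frac{C(\ell+\log|N_j|)}n.$$

Every $a\in[0,2]$ satisfies
$$a\le r_J+2\sum_jr_j\mathbf 1\{a\ge r_j\},\qquad\sum_jr_j\mathbf 1\{a\ge r_j/2\}\le4a.$$
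Since $h_f(w)\le\|w\|$, only levels with $r_j\le\|w\|$ contribute to the first sum when $a=h_f(w)$. Therefore
$$H(w)\le n^{-2}+32\widehat H_B(w)+\frac{C\ell\|w\|}n+\frac Cn\sum_{j:\,r_j\le\|w\|}r_j\log|N_j|.$$

By (10), the last sum is at most $C\|w\|d\log n$. Splitting it at $r_j=\omega(K')/\sqrt{d\log n}$ into two geometric series shows that it is also at most $C\omega(K')\sqrt{d\log n}$. With either bound, absorb the terms linear in $\|w\|$ by using
$$b\|w\|\le\tfrac14\|w\|^2+b^2\le\tfrac12H(w)+b^2.$$
Rearranging proves the lemma. ∎

## Appendix E. Proof of Theorem 3

For any $r>0$, the problem restricted to $\mathcal W_r$ satisfies the assumptions of Theorem 1 with $G+Lr$ in place of $G$. We have
$$(G+Lr)^2\le2G^2+2L^2r^2,\qquad(G+Lr)(G+Lr+M)\le2G(G+M)+2L^2r^2+LrM.$$
Let $\mathcal B$ denote the bound claimed in (a) or (b).

For small $c$, the condition on $\kappa^2\Delta_i$ makes the resulting term $CL^2r^2\Delta_i/\lambda$ at most $\lambda r^2/16$. In case (a), Young's inequality also gives
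$$\frac{CLrM\Delta_1}\lambda\le\frac{\lambda r^2}{16}+\frac{4C^2\kappa^2M^2\Delta_1^2}\lambda.$$
Choose the constant in $\mathcal B$ large enough. Then, with probability at least $1-\delta$, every minimizer of $\widehat F$ on the compact set $\mathcal W_r$ has excess risk at most $\mathcal B/2+\lambda r^2/8$.

Take $r^2=4\mathcal B/\lambda$. These minimizers then have excess risk at most $\mathcal B$, so they lie within distance $r/\sqrt2$ of $w_*$. They are local minimizers over $\mathcal W$, and hence global ones. The set of global minimizers is convex and contains no point at distance exactly $r$ from $w_*$. It therefore lies inside $\mathcal W_r$, which proves the claim. If $\mathcal B=0$, apply the same argument with any $r>0$ and let $r\downarrow0$. ∎

## Appendix F. Proof of Theorem 5

We give three examples. Replacing $f$ by $\alpha f(\cdot/\alpha')$ multiplies $G$, $M$ and $\sigma$ by $\alpha/\alpha'$. It multiplies $\lambda$ by $\alpha/\alpha'^2$ and the excess risk by $\alpha$. The claimed bounds scale in the same way, so we may build each example at a convenient scale.

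### F.1. The term $\sigma^2/(\lambda n)$

On the segment $[-G/\lambda,G/\lambda]$, let $f(w)=\frac\lambda2w^2+\sigma\xi w$, where $\xi$ is a uniform sign. The excess risk of ERM is $\min\{\sigma^2\bar\xi^2,G^2\}/(2\lambda)$, where $\bar\xi$ is the sample mean. By the Paley–Zygmund inequality, $\bar\xi^2\ge1/(2n)$ with probability at least $1/12$. Since $\sigma^2\le nG^2$, the excess risk is then at least $\sigma^2/(4\lambda n)$.

### F.2. The term $G^2d^{3/2}/(\lambda n^2)$

This example adds rarely observed curvature to the construction of Feldman (2016). Let $V\subseteq\{\pm1\}^d$ be a maximal set whose distinct elements have inner product at most $d/2$. Hoeffding's inequality gives $|V|\ge e^{d/8}$.

Take $\mathcal W=[-1,1]^d$ and $p=d/(128n)$, and draw $f$ as follows.

- With probability $p$, let $f(w)=w_j^2/2$ for a uniform $j\in[d]$.
- With probability $p$, let $f(w)=d^{-1/2}\max_{v\in J}(\langle v,w\rangle-3d/4)_+$ for a uniform subset $J\subseteq V$. An empty maximum is zero.
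- Otherwise, let $f=0$.

All losses are convex, nonnegative, 1-Lipschitz and zero at the origin. The assumptions hold with $w_*=0$, $s_f=0$, $G=1$ and $\lambda=1/(128n)$.

By Markov's inequality, with probability at least $7/8$ each of the first two types occurs at most $d/8$ times. Given this, the probability that the observed sets $J$ cover $V$ is at most $(1-2^{-d/8})^{|V|}\le1/e$. So with probability above $1/2$, both counts are at most $d/8$ and some $v\in V$ is uncovered.

Let $\widehat w$ be $v$ with the observed coordinates $j$ set to zero. Then $\langle v,\widehat w\rangle\ge7d/8$, while $\langle v',\widehat w\rangle\le5d/8$ for every other $v'\in V$. Hence $\widehat F(\widehat w)=0$, so $\widehat w$ is an empirical minimizer. Its excess risk satisfies
$$F(\widehat w)-F_*\ge\frac p2\cdot\frac{\sqrt d}8=2^{-18}\,\frac{G^2d^{3/2}}{\lambda n^2}.$$

### F.3. The case $M>G$

Here $\sigma^2\ge M^2d/n$. Linear noise will record the sample in one block of coordinates. Encoding the sample in the minimizer is a known device in SCO lower bounds; see, for example, Burla and Livni (2026).

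**A family of directions.** Let $N=\lfloor d/2\rfloor$ and $m=\lfloor N/128\rfloor$. Below, $S$ ranges over the subsets of $[N]$ of size at most $m$, of which there are at most $e^{N/20}$. There are unit vectors $u_S\in\mathbb R^N$ and an absolute constant $C_1$ such that:

(i) $\langle u_S,u_{S'}\rangle\le1/2$ whenever $S\ne S'$;

(ii) if $S_0,\dots,S_k$ are distinct and $\sum_{j\ge1}|S_j\triangle S_0|\le N$, then $\sum_{j\ge1}\langle\vartheta,u_{S_j}\rangle^2\le C_1\log N$ for every unit vector $\vartheta$.

To see this, draw the $u_S$ independently and uniformly from $\{\pm N^{-1/2}\}^N$. Property (i) fails with probability at most $e^{N/10-N/8}$. In (ii) we have $k\le N$. There are at most $2^N\cdot2^N\cdot N^N$ such families, counting the choices of $S_0$, of the sizes of the differences, and of their elements. A random sign matrix with at most $N$ rows and columns has norm at most $C(\sqrt N+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). A union bound with $t^2=2N\log(4N)$ shows that (i) and (ii) hold together with positive probability.

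**The losses.** Write $w=(x,u)\in\mathbb R^N\times\mathbb R^N$. Set
$$b^2=\frac{N}{8C_1m^2\log N},\qquad R=\frac4{\sqrt m}+b\le\frac C{\sqrt d},\qquad p=\frac m{2n},$$
and let $\mathcal W$ be the ball of radius $R$ about the origin. Define
$$X_S=\{\zeta-\mathbf 1/N:\ \zeta_i\ge1/m\text{ for }i\in S,\ \zeta_i=0\text{ for }i\notin S\},\qquad V_S=X_S\times\{bu_S\},$$
$$Y_i=\{y\in\mathbb R^{2N}:\operatorname{dist}(y,V_S)\ge b\text{ for all }S\ni i\}.$$
The Asplund function of $Y_i$ is the convex function
$$q_i(w)=\sup_{y\in Y_i}\big\{\langle y,w\rangle-\tfrac12\|y\|^2\big\}=\tfrac12\|w\|^2-\tfrac12\operatorname{dist}(w,Y_i)^2.$$
Since $Y_i$ contains the subspace $\{u=0\}$, we have $\frac12\|x\|^2\le q_i(w)\le\frac12\|w\|^2$. These bounds and convexity make $q_i$ $2R$-Lipschitz on $\mathcal W$. Moreover, $q_i(w)=\frac12\|x\|^2$ when $w\in V_S$ and $i\in S$.

Fix $a\ge R$. With probability $1-p$, let $f=0$. Otherwise choose $i\in[N]$ uniformly and let
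$$f(w)=q_i(w)-\langle e_i-\mathbf 1/N,x\rangle+a\max_{S\not\ni i}\big(\langle u_S,u\rangle-b/2\big)_+,$$
where $e_i$ is the $i$-th coordinate vector. The linear term has mean zero, so $w_*=0$ and $F_*=0$. Take $s_f$ to be the gradient of the linear term, and $s_f=0$ when $f=0$. Then Assumptions 3 and 4 hold with $L=0$, $G'=3a$, $M'=1$ and variance at most $p\le d/n$.

**Strong convexity.** Fix $w$. Call $S$ *close* if $\operatorname{dist}(w,V_S)\le b$, that is, if
$$\operatorname{dist}(x,X_S)^2+\|u\|^2\le2b\langle u,u_S\rangle.\tag{11}$$
Let $S_0$ minimize $\operatorname{dist}(x,X_S)$. For a close $S\ne S_0$,
$$0<\sqrt{|S\triangle S_0|}/m\le\operatorname{dist}(X_S,X_{S_0})\le2\operatorname{dist}(x,X_S).$$
Then (11) forces $u\ne0$. With $\vartheta=u/\|u\|$, (11) and the AM–GM inequality give $\operatorname{dist}(x,X_S)\le b\langle\vartheta,u_S\rangle$. Hence
$$|S\triangle S_0|\le4m^2b^2\langle\vartheta,u_S\rangle^2.$$

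Suppose the sum of $|S\triangle S_0|$ over close sets exceeded $N/2$. Each term is at most $2m$, so some subfamily would have its sum in $(N/2,N]$. By (ii), that sum is at most $4m^2b^2C_1\log N=N/2$, a contradiction.

Thus at least $N/2-m\ge N/4$ indices $i$ lie in no close set. For these, $q_i=\frac12\|\cdot\|^2$ near $w$. So $F-\frac p8\|\cdot\|^2$ is convex near every point, and $F$ is $\lambda'$-strongly convex with $\lambda'=p/4$.

**A bad minimizer.** Let $k$ be the number of nonzero losses in the sample. Let $\zeta$ be the empirical distribution of their indices, let $S$ be its support, and put $\widehat x=\zeta-\mathbf 1/N$. For large $d$, we have $m/4\le k\le m$ with probability at least $0.9$. Also $\mathbb E[\|\widehat x\|^2\mid k]\le1/k$. So with probability above $1/2$, both $m/4\le k\le m$ and $\|\widehat x\|\le4/\sqrt m$.

On this event, $\widehat w=(\widehat x,bu_S)$ lies in $V_S\cap\mathcal W$. For every $w\in\mathcal W$,
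$$\frac nk\widehat F(w)\ge\tfrac12\|x\|^2-\langle\widehat x,x\rangle\ge-\tfrac12\|\widehat x\|^2.$$
Both inequalities are equalities at $\widehat w$, because (i) makes the last term of each observed loss vanish there. So $\widehat w$ is an empirical minimizer. For every $i\notin S$, the last term of the loss equals $ab/2$ at $\widehat w$. Therefore
$$F(\widehat w)-F_*\ge\frac{pab}4=\frac{G'M'}{\lambda'}\cdot\frac{p^2b}{48}\ge\frac{c\,G'M'd^{3/2}}{\lambda'n^2\sqrt{\log d}}.$$

Put $M_0=\min\{M,G/(3R)\}$ and $a=G/(3M_0)\ge R$. Rescale $(G',M',\lambda')$ to $(G,M_0,\lambda)$. The variance becomes at most $M_0^2d/n\le\sigma^2$, and the excess risk is at least
$$\frac{c\,G\min\{M,G\sqrt d\}\,d^{3/2}}{\lambda n^2\sqrt{\log d}}.$$

### F.4. Combining the Examples

If $M\le G$, choose whichever of F.1 and F.2 gives the larger bound, and use $M^2\le G^2d^{3/2}$. The losses in both examples are then $2G$-Lipschitz. If $M>G$, choose between F.1 and F.3 in the same way, and use $M^2/n^2\le\sigma^2/n$. In each case, the larger bound is at least a constant times the sum in Theorem 5. ∎
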